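# BEYOND THE SINGLE SPLIT: THE PRICE OF CERTIFYING A FOREST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The transport-margin profile certifies one split exactly. A forest is certified by combining per-tree statements, and the combination can fail even when the forest is robust. We ask whether another forest of the same depth can repair the failure, and how much radius the repair costs. For stumps it costs nothing, and the best attainable radius is half a minimax $W_\infty$ distance between the classes. From depth two on, the answer depends on the certificate. For any fixed depth bound, we construct data in $[0,1]^d$ that a depth-two forest classifies robustly at every radius below $1/2$. On these data the box certificate and its leaf-selection linear program leave a fraction $\Omega(\min\{1,d\varepsilon\})$ uncertified, for every forest within the depth bound and every radius $\varepsilon\ge2^{-\Omega(d)}$. Rounding thresholds to a random grid matches this bound. A Sherali–Adams certificate loses no points and a factor $\Theta(\sqrt d)$ in radius. At depth two, a semidefinite certificate loses only $O(\log^{3/2}d)$.

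## 1 INTRODUCTION

Deciding whether a tree ensemble is robust at a point is NP-hard (Kantchelian et al., 2016), so robustness is often reported through a relaxation. Anonymous (2027) show that the transport-margin profile $\Phi_t(r)$ is the exact certified advantage of a single split. They pass to forests with a box certificate, which adds up the worst case of each tree, and with a linear program (LP) that refines it. Both can fail for trivial reasons. The stumps $\operatorname{sgn}(x_1)$ and $1-\operatorname{sgn}(x_1)$ sum to the constant $1$, yet their worst cases near the origin sum to $-1$ at every radius. In this example a different forest, the constant one, is certified at once. *Can a robust forest always be replaced by a certified one?*

Earlier work on trees either verifies a given forest (Chen et al., 2019), trains against the box bound (Andriushchenko & Hein, 2019), or restricts the model so that verification is easy (Calzavara et al., 2023). We know of no result that compares the best certified forest with the best robust forest. Comparisons of this kind exist for ReLU networks (Baader et al., 2020; Mirman et al., 2021) and for quadratic classifiers (Awasthi et al., 2019), and Appendix A discusses them.

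We call the factor by which the radius must shrink the *price* of a certificate. Table 1 lists the prices. Its lower bounds range over all forests of the given depth, so no split criterion or training method can avoid them.

Table 1: Price of a certificate on $d$ features. Depth, level, and tolerated fraction are fixed.

| certificate | depth 1 | depth 2 | depth $k\ge3$ |
|---|---|---|---|
| box or leaf LP, every point | $1$ | $2^{\Omega(d)}$ | $2^{\Omega(d)}$ |
| box or leaf LP, all but a small fraction | $1$ | $\Theta(d)$ | $\Theta(d)$ |
| local (Sherali–Adams), every point | $1$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ |
| square (semidefinite), every point | $1$ | $O(\log^{3/2}d)$ | $O(\sqrt d)$ |

**Contributions.** **(1)** A lossless rewriting of stump ensembles, and a transport formula for their best radius (Theorem 1, Corollary 1). **(2)** The worst-case certified error of the box and leaf-LP certificates, up to constants, at all radii down to $2^{-\Omega(d)}$ (Theorem 2). **(3)** Matching bounds for local certificates at every fixed depth, and a polylogarithmic price at depth two (Theorems 3–5).

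## 2 THE PRICE OF A CERTIFICATE

### 2.1 Four certificates

Labels are $y\in\{\pm1\}$. A tree has splits $x_j\le t$ and real leaf values. A *depth-$k$ forest* $g=\sum_TT$ is a finite sum of trees of depth at most $k$. Averaged class probabilities are covered by rescaling. Write $B(x,\varepsilon)$ for the closed $\ell_\infty$ ball, and set $\operatorname{sgn}(0)=-1$. The forest is *robust* at $(x,y)$ at radius $\varepsilon$ if
$$\mathrm{Ex}_\varepsilon(g;x,y)=\min_{B(x,\varepsilon)}yg>0.$$

A function has *order* $k$ if it is a sum of functions that each depend on at most $k$ features. A depth-$k$ forest has order $k$. Conversely, a step function of $k$ features is a linear combination of products of at most $k$ split indicators, so it is a depth-$k$ forest.

**Definition 1** (Certificates)**.** *Fix $g$, a point $(x,y)$, and $B=B(x,\varepsilon)$.*

- *The* box certificate *holds if $\mathrm{Box}_\varepsilon(g;x,y)=\sum_T\min_ByT>0$.*
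- *The* leaf LP *chooses $\xi\in B$ and weights $z_l\ge0$ on the leaves that meet $B$, summing to one in each tree. A leaf with cell $\prod_j(a_{lj},b_{lj}]$ imposes, for each finite face,*
$$z_la_{lj}+(1-z_l)(x_j-\varepsilon)\le\xi_j,\qquad \xi_j\le z_lb_{lj}+(1-z_l)(x_j+\varepsilon).\tag{1}$$
*It certifies if the minimum of $y\sum_lz_l\,\mathrm{value}(l)$ is positive.*
- *The* level-$\ell$ local certificate *holds if, on $B$, $yg$ is a positive constant plus a sum of nonnegative functions of at most $\ell$ features each.*
- *The* level-$\ell$ square certificate *holds if, on $B$, $yg$ is a positive constant plus a sum of squares of functions of order $\ell$.*

The first two are those of Anonymous (2027, Proposition 4 and Appendix B), with the numerical strictness constant set to zero. The leaf LP certifies whenever the box does. The last two are the hierarchies of Sherali & Adams (1990) and Lasserre (2001). The thresholds cut each side of $B$ into finitely many intervals, so for fixed $\ell$ they are a linear and a semidefinite program of polynomial size. A local certificate is also a square certificate of the same level.

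**Definition 2** (Price)**.** *The price of a certificate at depth $k$ in dimension $d$ is the infimum of the $\Lambda$ with the following property. Whenever a depth-$k$ forest is robust at radius $r$ on a finite sample, some depth-$k$ forest is certified on that sample at radius $r/\Lambda$. The price with tolerance $\delta$ allows a fraction $\delta$ of a weighted sample to stay uncertified.*

Shrinking the radius without changing the forest cannot be enough. If all thresholds pass through $x$, every radius poses the same verification problem.

### 2.2 Stumps lose nothing

**Theorem 1** (Lossless rewriting)**.** *For every depth-one forest $f$ and every $r>0$ there is a depth-one forest $g$, using only thresholds of $f$, such that $\mathrm{Box}_r(g;x,y)\ge\mathrm{Ex}_r(f;x,y)$ for all $x$ and $y$.*

For class distributions $\mu_\pm$ whose $j$th marginals $\mu_\pm^j$ have CDFs $F_\pm$, the transport-margin profile is
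$$\Phi_{j,t}(r)=[F_+(t-r)-F_-(t+r)]_++[F_-(t-r)-F_+(t+r)]_+.\tag{2}$$

**Corollary 1** (Hard margin of an additive model)**.** *For a finite sample containing both classes and $r>0$, the following are equivalent, with $\mu_\pm$ ranging over all probability distributions on the two classes.*

1. *Some depth-one forest is robust on the sample at radius $r$.*
2. *For every $\mu_\pm$, some split has $\Phi_{j,t}(r)>0$.*
3. *$r<\frac12\min_{\mu_\pm}\max_jW_\infty(\mu_+^j,\mu_-^j)$.*

Anonymous (2027) recover the hard margin of one separating split from the radius at which its profile starts to fall. The hard margin of a stump ensemble is the radius at which the last profile reaches zero, under the least favorable reweighting.

**Why depth matters.** The $d$ monotone couplings in Corollary 1 move different coordinates, so one perturbation can carry them all out. Transports of feature pairs can require different moves of the same feature. The box certificate ignores these conflicts.

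### 2.3 Per-tree certificates at depth two

**Proposition 1** (Grid rounding)**.** *Fix a forest $f$, a distribution, and $0<\varepsilon<r$. Moving the thresholds of $f$ gives a forest whose box-certified accuracy at radius $\varepsilon$ is at least $(1-\varepsilon/r)^d$ times the robust accuracy of $f$ at radius $r$.*

This argument counts only the points at which every tree is constant on the whole ball. In the worst case it cannot be improved by more than a constant, even with the leaf LP, deeper trees, and any number of them.

**Theorem 2** (Certified error at every radius)**.** *For every $K\ge2$ there is $c>0$ such that, for all large $d$, some finitely supported distribution on $[0,1]^d\times\{\pm1\}$ has both of the following properties.*

1. *A depth-two forest with at most $d$ trees is robust on the whole support at every radius below $1/2$.*
2. *For every depth-$K$ forest and every $\varepsilon\ge2^{-cd}$, the leaf LP at radius $\varepsilon$ fails with probability at least $c\min\{1,d\varepsilon\}$.*

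The price of both certificates is therefore $2^{\Omega(d)}$. With a fixed tolerance $0<\delta<c$ it is $\Theta(d)$: take $\varepsilon=1/d$ in Theorem 2 and $\varepsilon=\delta r/d$ in Proposition 1.

### 2.4 Smoothing and stronger certificates

Stronger certificates can use an average over grid shifts. Let $Z_1,\dots,Z_d$ be independent with a symmetric law $\kappa$ on $\{-m+1,\dots,m-1\}$, and set
$$\varepsilon=\frac r{2m+1},\qquad g(x)=\mathbb E\,f\Big(2\varepsilon\big(\lceil x/2\varepsilon\rceil+Z\big)\Big),\tag{3}$$
with the ceiling taken coordinatewise. A leaf of $f$ involves at most $k$ coordinates of $Z$. Hence $g$ is again a depth-$k$ forest, with at most $(2m)^k$ trees per leaf of $f$. The construction uses no data, and the results below need no bound on the leaf values or the voting margin.

**Theorem 3** (Local certificates)**.** *For every $k$ there is $C_k$ with the following property. For every depth-$k$ forest $f$ and $r>0$, some depth-$k$ forest has a level-$2k$ local certificate at radius $r/(C_k\sqrt d)$ at every $(x,y)$ at which $f$ is robust at radius $r$.*

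**Theorem 4** (The square root is necessary)**.** *Fix $\ell\ge k\ge2$. For all large $d$ there is a finite sample in $\mathbb R^d$ on which a depth-$k$ forest is robust at every radius below $1$, while no depth-$k$ forest has level-$\ell$ local certificates on the whole sample at radius $4\sqrt{\ell/d}$.*

**Theorem 5** (Polylogarithmic price at depth two)**.** *There is an absolute constant $C$ with the following property. For $d\ge2$, every depth-two forest $f$, and $r>0$, some depth-two forest has a level-$3$ square certificate at radius $r/(C\log^{3/2}d)$ at every $(x,y)$ at which $f$ is robust at radius $r$.*

The robust forest need not be known.

**Corollary 2** (Convex training)**.** *If some depth-$k$ forest is robust at radius $r$ on $n$ given points, one linear program of size $(nd)^{O(k)}$ yields a depth-$k$ forest certified on all of them at radius $r/(C_k\sqrt d)$. For $k=2$, one semidefinite program of polynomial size does so at radius $r/(C\log^{3/2}d)$.*

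## 3 SEPARATING FAMILIES

This section gives the data for Theorems 2 and 4 and checks that they are robustly separable. Unused features are set to zero. The lower bounds are proved in Appendix B.

### 3.1 The gate family

Put $M=8K+1$, $L=\lfloor(d-3M)/(3M+1)\rfloor$, and $N=2^{\lfloor L/2\rfloor}$. Take bit strings $b\in\{0,1\}^{ML}$, $u\in\{0,1\}^{3M}$, and $v\in\{0,1\}^{2M}$, and write $|\cdot|$ for Hamming weight. Read $b$ as $M$ integers of $L$ bits, with sum $\Sigma(b)$. With $w=(b,u)$, define the affine functions
$$p(w)=\Sigma(b)-2^L(|u|-M),\qquad q(v)=M-|v|.$$
We use two laws.

- Under $\nu$, the label $y$ is uniform, and $b$ is uniform subject to $\Sigma(b)\equiv y\pmod{2^L}$. The carry $R=2^{-L}(\Sigma(b)-y)$ lies in $\{0,\dots,M\}$, and $u$ is uniform of weight $M+R$. Independently, $v$ is uniform of weight $M$. Thus $p=y$ and $q=0$.
- Under $\lambda$, the pair $(w,v)$ is uniform subject to $|v|\le K$. Thus $q\ge1$.

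The features are $w$, gates $v^1,\dots,v^L$, and positions $t_1,\dots,t_L\in\{0,1/N,\dots,1\}$. Under $P_0$, the pair $(y,w)$ follows $\nu$, each gate is uniform of weight $M$, and each position is uniform, all independently. Under $P_j$ for $1\le j\le L$, the pair $(w,v^j)$ follows $\lambda$, the label is independent and uniform, and $t_j=(1+y)/2$. The other gates and positions are drawn as in $P_0$. The distribution of Theorem 2 is
$$P=\tfrac12P_0+\tfrac1{2L}\sum_{j=1}^LP_j.$$

**A robust forest.** Read each bit by a split at $1/2$, fix $W>\max|p|$, and let
$$f=p(w)+W\sum_jq(v^j)\operatorname{sgn}(t_j-\tfrac12).$$
This has depth two and needs at most one tree per feature. A perturbation smaller than $1/2$ changes no bit. Under $P_0$ every $q(v^j)$ vanishes, so $f=y$. Under $P_j$ the $j$th term dominates and has sign $y$. This proves part 1 of Theorem 2.

The laws $P_j$ force any accurate forest to depend strongly on each position. Under $P_0$ that dependence must cancel, and no shallow tree reads enough of a gate to see the cancellation.

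### 3.2 The sharing family

Let $n$ be the largest odd integer with $5n+k-2\le d$, and now put $N=\lfloor\sqrt{n/(2\ell)}\rfloor$. Let $V$ be the set of midpoints of the $N$ equal subintervals of $[-1,1]$. A *template* is a pair $(v,\beta)\in\mathbb R^{3n}\times\{\pm1\}^n$ of one of two types:

- *Interior:* $v\in V^{3n}$ and $\sum_l\beta_l=1$.
- *Corner:* $v=(1,\dots,1)$ and $\beta=(-1,\dots,-1)$.

An *encoding* of a template consists of a label $y$ and signs $\sigma_i$, $a_{ij}$ for $i\ne j$, and $b_l,b_l'$, subject to
$$a_{ij}a_{ji}=y\sigma_i\sigma_j,\qquad b_lb_l'=y\beta_l.$$
Its features are the $b_l$, the $b'_l$, and $x_i=6\,\mathrm{code}\big((a_{ij})_{j\ne i}\big)+\sigma_iv_i$, where code is an injection into the integers. For $k=2$ the sample consists of all encodings of all templates. For $k>2$, append every $\omega\in\{\pm1\}^{k-2}$ and multiply the label by $\prod_i\omega_i$.

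**A robust forest.** After a perturbation smaller than $1$, feature $x_i$ still reveals its row $(a_{ij})_j$. Let $o_i$ be its offset from $6\,\mathrm{code}$, and take the depth-two forest
$$f=\sum_{i<j}a_{ij}a_{ji}\operatorname{sgn}(o_i)\operatorname{sgn}(o_j)+3n\sum_l\operatorname{sgn}(b_l)\operatorname{sgn}(b_l').$$
With $\tau_i=\sigma_i\operatorname{sgn}(o_i)$ we have $yf=\sum_{i<j}\tau_i\tau_j+3n\sum_l\beta_l$. At interior templates this is at least $-3n/2+3n>0$. At the corner every $\tau_i=1$, so it equals $3n(n-1)/2>0$. For $k>2$, multiply $f$ by $\prod_i\operatorname{sgn}(\omega_i)$.

## 4 LIMITATIONS

The results concern binary labels, $\ell_\infty$ perturbations, and worst-case data. They do not conflict with the small certificate gaps that Anonymous (2027) measure on benchmarks, and we report no experiments. The rewritings need $r$ in advance, and our $C_k$ grows like $k^{O(k)}$.

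The gate family uses exponentially large leaf values. The sharing family uses an exponentially large feature range, and its lower bound concerns certifying every point at the same depth. We do not determine the exact order of the box price without tolerance. For square certificates we prove no lower bound, and no improvement on $\sqrt d$ beyond depth two.

## 5 CONCLUSION

Per-split certificates suffice for additive models, whose best radius can be read off the transport-margin profiles. With pairwise interactions, the choice of certificate limits what any training method can achieve. In the worst case the box and the leaf LP are no better than grid rounding, local consistency costs $\sqrt d$, and a semidefinite constraint brings the cost at depth two down to a power of $\log d$.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been refereed or machine-checked.

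## A RELATED WORK

**Certified trees.** Andriushchenko & Hein (2019) verify stump ensembles exactly by grouping the stumps by feature. Theorem 1 shows that after rewriting, no grouping is needed. For deeper trees they train against the box bound, which Theorem 2 limits. That theorem also covers merging boundedly many trees in fixed groups before applying the box bound, the basic step of Chen et al. (2019). Corollary 1 combines Theorem 1 with the minimax view of boosting (Freund & Schapire, 1996). Bhagoji et al. (2019) give a transport duality for unrestricted robust classifiers.

**Expressivity under a certificate.** Baader et al. (2020) prove universal approximation for interval-certified networks. Mirman et al. (2021) give robustly separable data that no one-hidden-layer ReLU network can certify by intervals.

The closest result to Theorem 5 is by Awasthi et al. (2019), who certify and learn quadratic classifiers with a loss of $O(\sqrt{\log d})$. The last step of our proof is their separation of mean and covariance. Lemma 4 extends it to arbitrary pairwise step functions at the cost of one more logarithm.

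**Smoothing.** Randomized smoothing (Cohen et al., 2019) also gives $\ell_\infty$ radii that scale as $d^{-1/2}$. It averages decisions, so it generally leaves the model class and is evaluated by sampling. Horváth et al. (2022) evaluate it exactly for stumps. Equation (3) averages scores and preserves depth. The domination of nonconstant Fourier terms in Theorem 3 is a form of Bohr's phenomenon (Defant et al., 2018).

**Borrowed techniques.** Spike removal in Theorem 1 is the idea behind LULU smoothers (Rohwer, 2005). Proposition 1 uses the shifted grid of Hochbaum & Maass (1985). Halfspaces with exponentially small low-degree correlation are classical (Beigel, 1994). Both families hide the label by additive secret sharing, and Theorem 3 uses symmetrization (Minsky & Papert, 1969). The functional in Theorem 4 is the usual Sherali–Adams solution for cuts of a complete graph.

## B PROOFS

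Besides linear and semidefinite duality, we use two published facts.

**(F1)** A polynomial $Q$ of degree at most $k$ in independent uniform bits satisfies $\mathbb EQ^4\le9^k(\mathbb EQ^2)^2$ (Bonami's lemma; O'Donnell, 2014, Chapter 9). We combine it with a consequence of Hölder's inequality, valid for any random variable:
$$\mathbb EX^4\le A(\mathbb EX^2)^2\quad\Longrightarrow\quad\mathbb EX^2\le A(\mathbb E|X|)^2.\tag{4}$$

**(F2)** For $d\ge2$ there is $1\le\Gamma=O(\log d)$ such that $\langle A,X\rangle\ge\Gamma\min_{\xi\in\{\pm1\}^d}\xi^\top A\xi$ for every symmetric $A$ with zero diagonal and every $X\succeq0$ with diagonal at most $1$ (Nemirovski et al., 1999; Charikar & Wirth, 2004).

**Theorem 1 (lossless rewriting).** Both sides add over features, so take $d=1$. Call a maximal interval of constancy $(a,b]$ a *spike* if $b-a<2r$ and its value is above both neighboring values or below both. Replace the value of a spike by the nearer neighboring value.

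A window $[x-r,x+r]$ that meets the spike also meets one of its neighbors. The new value therefore lies between the old minimum and maximum on that window, so $\mathrm{Ex}_r$ does not decrease for either label. Each replacement removes a jump, so the process ends at a function $g$ without spikes.

Write $g$ as a constant plus one stump per jump. The stumps that vary on a window have thresholds in $[x-r,x+r)$. Their jumps share a sign, since two consecutive jumps of opposite sign would bound a spike. They all attain their worst case at the same endpoint, so $\mathrm{Box}_r=\mathrm{Ex}_r$ for $g$. □

**Corollary 1 (hard margin of an additive model).** By Theorem 1, statement 1 holds iff some nonnegative combination of $\pm1$-valued stumps and the constants $\pm1$ has positive box value at every sample point. By the minimax theorem, this holds iff every distribution on the sample gives $\mathbb E\min_{B(x,r)}yh>0$ for one such stump or constant $h$.

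A constant works exactly when the classes have unequal mass. When the masses are equal, the two orientations of a split give the two expressions inside the brackets of (2). Hence 1 and 2 are equivalent.

Let $Q_\pm$ be the quantile functions. If $F_+(t-r)>F_-(t+r)$, then $u=F_+(t-r)$ satisfies $Q_-(u)-Q_+(u)>2r$. Conversely, given such a $u$, take $t=Q_+(u)+r$. The other bracket is symmetric, and $W_\infty=\sup_u|Q_+(u)-Q_-(u)|$. So 2 and 3 are equivalent. The minimum is attained because $W_\infty$ takes finitely many values. □

**Proposition 1 (grid rounding).** Cut each axis into right-closed intervals of length $2r$, with independent uniform offsets. Let $\chi(x)$ be the center of the cell of $x$. Each coordinate of $\chi$ is nondecreasing, so $f\circ\chi$ is $f$ with moved thresholds. With probability $(1-\varepsilon/r)^d$, the ball $B(x,\varepsilon)$ lies in one cell. The box value is then $yf(\chi(x))\ge\mathrm{Ex}_r(f;x,y)$. Average over $(x,y)$ and fix offsets that do at least as well as the mean. □

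In Lemmas 1–3 we use the notation of Section 3.1 and write $z=(w,v)$. Constants $C$ depend only on $K$ and may change from line to line.

**Lemma 1** (The two laws)**.** *Let $Q(z)$ be a polynomial of degree at most $K$.*

1. *Every subcube fixing at most $2K$ bits has $\nu$-mass at least $1/C$.*
2. *$\|Q\|_2\le C\|Q\|_1$ under both $\nu$ and $\lambda$.*
3. *$|\mathbb E_\nu[yQ]|\le CL^K2^{-L}\,\mathbb E_\lambda|Q|$.*

*Proof.* Given $y$, any $M-1$ of the integers are independent and uniform. So the bits of $b$ are uniform and $8K$-wise independent. Given $(y,b)$, the pair $(u,v)$ is uniform on at most $2^{5M}$ points, and these realize every pattern on $2K$ bits. This proves part 1.

Given $(y,b)$, a product of $s$ distinct bits of $u$ has mean
$$\prod_{i=0}^{s-1}\frac{M+R-i}{3M-i},\qquad R=2^{-L}\Sigma(b)-2^{-L}y.\tag{5}$$
Fix $y$. By (5), $U(b)=\mathbb E[Q^2\mid y,b]$ is given by a polynomial of degree at most $2K$. Its second and fourth moments equal those under independent bits, so (F1) and (4) give $\mathbb EU^2\le C(\mathbb EU)^2$. Since $Q^2\le2^{5M}U$ on the support, we get $\mathbb EQ^4\le C(\mathbb EQ^2)^2$, and (4) gives part 2 conditionally on $y$. Under $\lambda$, (F1) and (4) apply directly for each fixed $v$. A uniform mixture of $s$ laws increases the constant by at most a factor $\sqrt s$. This proves part 2.

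Let $\|Q\|_*$ be the sum of the absolute coefficients of the multilinear form of $Q$. By (5), the mean of a monomial given $y$ is the mean of a polynomial of degree at most $K$ in $b$. It can therefore be computed under uniform $b$. Changing $y$ shifts $R$ by $2^{1-L}$ within $[-1,M+1]$, so $|\mathbb E_\nu[yQ]|\le C2^{-L}\|Q\|_*$.

Now write $Q=\sum_{|H|\le K}Q_H(w)\prod_{i\in H}v_i$. By Möbius inversion, $Q_H$ is a signed sum of restrictions $Q(\cdot,v)$ with $|v|\le K$. Hence $\mathbb E|Q_H|\le C\,\mathbb E_\lambda|Q|$ under uniform $w$. This bounds each of its at most $CL^K$ Fourier coefficients, and each character involved has $\|\cdot\|_*\le3^K$. So $\|Q\|_*\le CL^K\mathbb E_\lambda|Q|$, which proves part 3. □

Call $(x,y)$ *bad* for $g$ if $yg(x)+\mathrm{Box}_{1/N}(g;x,y)\le0$.

**Lemma 2** (Bad points defeat the leaf LP)**.** *If $(x',y)$ is bad and $\|x-x'\|_\infty\le\varepsilon-1/N$, the leaf LP fails at $(x,y)$ at radius $\varepsilon$.*

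*Proof.* Take $\xi=x'$. In each tree, put weight $1/2$ on the leaf of $x'$ and weight $1/2$ on the worst leaf meeting $B(x',1/N)$. Constraints (1) hold for leaves of weight zero, and for the leaf of $x'$ at any weight. For the other leaf, $a_{lj}\le x_j'+1/N$ and $x_j-\varepsilon\le x_j'-1/N$. Averaging these gives the first constraint, and the second is symmetric. The objective is $\frac12(yg(x')+\mathrm{Box}_{1/N}(g;x',y))\le0$. □

**Lemma 3** (One position)**.** *There is $\alpha>0$, depending only on $K$, such that the following holds for large $L$. Let $g(t,z)$ be a depth-$K$ forest and put $g_i(z)=g(i/N,z)$. Suppose $g_0<0<g_N$ with $\lambda$-probability at least $1-\alpha$. Then, with $\nu$-probability greater than $\alpha$, some point $((i/N,z),y)$ with $0\le i\le N$ is bad.*

*Proof.* Choose $\alpha$ at most half the mass bound in Lemma 1(1). By Lemma 1(2) and Cauchy–Schwarz, we may also assume that under either law
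$$\mathbb E[|Q|\mathbf 1_E]\le\tfrac14\mathbb E|Q|\quad\text{whenever }\Pr(E)\le\alpha\text{ and }\deg Q\le K.\tag{6}$$
Suppose the event $\mathcal G$ that no such point is bad has $\nu(\mathcal G)\ge1-\alpha$. On $\mathcal G$ every $yg_i$ is positive, so $A=\max_i\mathbb E_\nu|g_i|>0$.

Write $T_i(z)=T(i/N,z)$. On $\mathcal G$, moving $t$ from $i/N$ to an adjacent value $i'/N$ shows that $\sum_T[yT_i-yT_{i'}]_+<2yg_i$. Adding the two directions gives
$$D_i:=\sum_T|T_{i+1}-T_i|\le2|g_i|+2|g_{i+1}|\quad\text{on }\mathcal G.$$
The function $D_i$ is a nonnegative combination of indicators of subcubes that fix at most $2K$ bits. Each of them meets $\mathcal G$ in $\nu$-mass at least $1/C$. So the coefficients sum to at most $CA$, and $D_i\le CA$ on the *whole* cube.

Wherever $g_0<0<g_N$, we have $|g_i|\le\sum_{l<N}D_l\le CNA$. By (6), $\mathbb E_\lambda|g_i|\le CNA$. Also by (6), $\mathbb E_\nu[yg_i]\ge\frac12\mathbb E_\nu|g_i|$. Lemma 1(3) now gives $A\le CL^K2^{-L}NA$. Since $N\le2^{L/2}$, this is false for large $L$. □

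**Theorem 2 (certified error at every radius).** Part 1 was checked in Section 3.1. Let $g$ have depth $K$ and put $e_j=P_j(yg\le0)$ for $1\le j\le L$. Points with $yg\le0$ are never certified. If the average of the $e_j$ exceeds $\alpha/8$, the leaf LP thus fails with probability at least $\alpha/16$. Otherwise at least $L/2$ indices have $e_j\le\alpha/4$, and we call them *active*.

Fix an active $j$. The context $(t_i,v^i)_{i\ne j}$ has the same law under $P_0$ and $P_j$ and is independent of the remaining variables. Fixing it gives a depth-$K$ forest in $(t_j,w,v^j)$. The condition $g_0<0<g_N$ fails with overall probability at most $2e_j\le\alpha/2$. By Markov's inequality, Lemma 3 applies to at least half of the contexts. A point that is bad for the restricted forest is bad for $g$. So the grid lines in direction $t_j$ that contain a bad point have total $P_0$-mass at least $\alpha/2$.

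Start with the set $S$ of bad points in the support of $P_0$. In one step, enlarge $S$ by its grid neighbors in an active direction. Every line that meets $S$ and is not contained in $S$ gains at least one of its $N+1$ points. The lines contained in $S$ have total mass at most $P_0(S)$. Each step therefore adds mass at least $(\alpha/2-P_0(S))/(N+1)$.

Take $s=\lfloor N\varepsilon\rfloor-1$ steps in each active direction. For $\varepsilon\ge4/N$ we have $s\ge N\varepsilon/2$, so the final set has $P_0$-mass at least
$$\frac\alpha2\Big(1-e^{-sL/(2N+2)}\Big)\ge\frac\alpha2\Big(1-e^{-L\varepsilon/8}\Big).$$
Each of its points is within $s/N\le\varepsilon-1/N$ of a bad point with the same label, so by Lemma 2 none is certified. Finally, $P\ge P_0/2$, $L=\Theta(d)$, and $4/N\le2^{-cd}$ for small $c$ and large $d$. □

For the upper bounds, let $\kappa$ in (3) be positive on $\{-m+1,\dots,m-1\}$ and nonincreasing in $|a|$. For $0\le a<m$ define
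$$\pi(a)=\kappa(a)+\kappa(a+1),\qquad\theta(a)=\frac{\kappa(a)-\kappa(a+1)}{\pi(a)}\in[0,1].$$
Then $\pi$ is a probability distribution. Since $\theta(m-1)=1$, bounded noise occasionally hides nothing about its input. The next lemma confines this effect to $k$ coordinates.

**Lemma 4** (Smoothing)**.** *Let $d\ge2$ and $0<\theta_0<1$, and suppose $\pi(\theta>\theta_0)\le1/d$. Put $\pi_0=\pi(\cdot\mid\theta\le\theta_0)$. Let the depth-$k$ forest $f$ be robust at $(x,y)$ at radius $r$, and let $g$ and $\varepsilon$ be as in (3). Then on $B(x,\varepsilon)$ there are signs $s_j$, each a function of feature $j$, such that $yg$ is a positive constant plus a nonnegative combination of functions $\mathbf 1[s_I=\sigma]\,G(s)$ with $|I|\le k$ and*
$$G(s)=\mathbb E_{a\sim\pi_0^d}\,F\big(a;\theta(a_1)s_1,\dots,\theta(a_d)s_d\big).\tag{7}$$
*Here $F(a;\zeta)$ may depend on $(I,\sigma)$. It is multilinear in $\zeta$, nonnegative for $\zeta\in[-1,1]^d$, and of order $k$ in the pairs $(a_j,\zeta_j)$.*

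*Proof.* Put $i_j=\lceil(x_j-\varepsilon)/2\varepsilon\rceil$. For $x'\in B(x,\varepsilon)$ we have $\lceil x_j'/2\varepsilon\rceil=i_j+(1+s_j)/2$ with $s_j=\pm1$. Define $a_j\in\{0,\dots,m-1\}$ and $\zeta_j=\pm1$ by
$$\lceil x_j'/2\varepsilon\rceil+Z_j=i_j+\tfrac12+\zeta_j(a_j+\tfrac12).$$
By symmetry of $\kappa$, the variable $a_j$ has law $\pi$ for either value of $s_j$, and $\mathbb E[\zeta_j\mid a_j]=\theta(a_j)s_j$.

Every grid point indexed by some $(a,\zeta)$ is within $(2m+1)\varepsilon=r$ of $x$. Let $\gamma=\mathrm{Ex}_r(f;x,y)>0$. Let $F_0(a;\zeta)\ge0$ be the value of $yf-\gamma$ at that grid point, extended multilinearly in $\zeta$. Then
$$yg(x')=\gamma+\mathbb E_{a\sim\pi^d}F_0\big(a;(\theta(a_j)s_j)_j\big).$$

Write $\pi=(1-\eta)\pi_0+\eta\pi_1$ with $\eta=\pi(\theta>\theta_0)\le1/d$. Let $\phi(I)$ be the last expectation when $a_j\sim\pi_1$ for $j\in I$ and $a_j\sim\pi_0$ otherwise. Since $F_0$ has order $k$, the function $\phi$ is a polynomial of degree at most $k$ in the indicator vector of $I$. Möbius inversion gives
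$$yg-\gamma=\sum_{|J|\le k}\eta^{|J|}\sum_{I\subseteq J}(-1)^{|J\setminus I|}\phi(I)=\sum_{|I|\le k}\phi(I)\,\eta^{|I|}\sum_{i=0}^{k-|I|}\binom{d-|I|}i(-\eta)^i.$$
Because $\eta d\le1$, the terms of the last alternating sum are nonincreasing in absolute value, so that sum is nonnegative. Finally, split $\phi(I)$ according to the value $\sigma$ of $s_I$. Averaging $F_0$ over the coordinates in $I$, with $s_I=\sigma$, gives the function $F$ of (7). □

**Theorem 3 (local certificates).** For $d\le2k$ the certificate is exact, so let $d>2k$. Take
$$\theta_0=\frac1{25(9k)^{k/2}},\qquad m=\lceil\sqrt{3d}/\theta_0\rceil,\qquad\kappa(a)=\frac{3(m-|a|)^2}{2m^3+m}.$$
Then
$$\mathbb E_\pi\theta^2=\frac3{2m^3+m}\sum_{i=1}^m\frac{(2i-1)^2}{i^2+(i-1)^2}\le\frac3{m^2}\le\frac{\theta_0^2}d.$$
By Markov's inequality Lemma 4 applies, and also $\mathbb E_{\pi_0}\theta^2\le\theta_0^2/d$. We show that the Fourier coefficients of each $G$ in (7) satisfy
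$$\sum_{J\ne\emptyset}|\widehat G(J)|\le\widehat G(\emptyset).\tag{8}$$
This suffices. It makes $G$ a nonnegative constant plus the nonnegative functions $|\widehat G(J)|+\widehat G(J)\prod_{j\in J}s_j$ with $1\le|J|\le k$. Multiplying by $\mathbf 1[s_I=\sigma]$ gives level $2k$, and $2m+1\le C_k\sqrt d$.

Let $H(a)=F(a;0)\ge0$, so that $\widehat G(\emptyset)=\mathbb EH$. By (F1) and (4), the $L^2$ norm of $F(a;\cdot)$ on the cube is at most $3^kH(a)$. Put $\Theta^2=\sum_{J\ne\emptyset}\prod_{j\in J}\theta(a_j)^2$. Two applications of Cauchy–Schwarz give
$$\sum_{J\ne\emptyset}|\widehat G(J)|\le3^k\,\mathbb E[H\Theta]\le3^k\sqrt{\mathbb EH\cdot\mathbb E[H\Theta^2]}.\tag{9}$$

Choose $\psi$ with $\theta^2/\theta_0^2\le\psi\le1$ on the support of $\pi_0$ and $\mathbb E_{\pi_0}\psi=1/d$. Mark coordinate $j$ independently with probability $\psi(a_j)$. The number $X$ of marks is binomial with parameters $d$ and $1/d$, and
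$$\Theta^2\le\theta_0^2\prod_j(1+\psi(a_j))=\theta_0^2\,\mathbb E[2^X\mid a].$$

Since $H$ has order $k$, its mean given the marked set is a polynomial of degree at most $k$ in the indicator vector of that set. Given $X$, the set is uniform. So $h(i)=\mathbb E[H\mid X=i]$ is a polynomial of degree at most $k$, nonnegative on $\{0,\dots,d\}$.

For $i\le k$ we have $\Pr(X=i)\ge k^{-k}/4$, and hence $h(i)\le4k^k\mathbb EH$. Newton's forward-difference formula then gives, for all $0\le i\le d$,
$$h(i)\le\sum_{l\le k}\binom il2^l\cdot4k^k\,\mathbb EH\le3^i\cdot4k^k\,\mathbb EH.$$
Since $\mathbb E6^X\le e^5$, we obtain $\mathbb E[H\Theta^2]\le\theta_0^2\,\mathbb E[2^Xh(X)]\le4e^5k^k\theta_0^2\,\mathbb EH$. Substituting in (9) and using $2e^{5/2}<25$ proves (8). □

**Theorem 4 (the square root is necessary).** Use the sample of Section 3.2. For large $d$ we have $1/N\le4\sqrt{\ell/d}$. Local certificates restrict to smaller balls, so suppose that a depth-$k$ forest $g$ is certified on the whole sample at radius $1/N$.

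If $k>2$, replace $g$ by $\mathbb E_\omega[g(\cdot,\omega)\prod_i\omega_i]$. Only terms involving all of $\omega$ survive, so this function has order two. Averaging the certificates certifies it on the sample without $\omega$. We may thus assume that $g$ has order two.

Fix any $v\in[-1,1]^{3n}$ and $\beta\in\{\pm1\}^n$, and average $yg$ over a uniformly random encoding.

- For a term in $(x_i,x_j)$, rows $i$ and $j$ of $a$ and the signs $\sigma_i,\sigma_j$ are independent and uniform, and $y=a_{ij}a_{ji}\sigma_i\sigma_j$. Flipping $\sigma_i$ or $\sigma_j$ shows that the average $\phi_{ij}(v_i,v_j)$ is odd in each argument.
- For a term in $(b_l,b_l')$, the pair is uniform and $y=\beta_lb_lb_l'$. The average is $\gamma_l\beta_l$ for a constant $\gamma_l$.
- Every other set of at most two features is independent of $y$ and contributes zero.

The average is therefore $\sum_{i<j}\phi_{ij}(v_i,v_j)+\sum_l\gamma_l\beta_l$. Put $S=\sum_{i<j}\phi_{ij}(1,1)$ and $\gamma=\sum_l\gamma_l$. The corner template gives $S>\gamma$. Averaging over interior templates gives $\gamma/n>0$, because $V$ is symmetric.

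Define a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $\ell$ in $s\in\{\pm1\}^{3n}$, by treating any $\ell$ coordinates as $\ell$ entries of a uniformly random zero-sum sign vector of length $2\ell$. Exchangeability makes this consistent. The functional is nonnegative on nonnegative functions of $\ell$ coordinates, and
$$\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}s_i=0,\qquad\widetilde{\mathbb E}s_is_j=-\frac1{2\ell-1}\quad(i\ne j).$$

At an interior sample point, perturb $x_i$ by $\sigma_is_i/N$. This replaces $v$ by $v+s/N$, and the certificate gives $\widetilde{\mathbb E}[yg]>0$. Averaging over all interior sample points, with $s$ now uniform, gives
$$0<\frac\gamma n+\sum_{i<j}\mathbb E_{v,s}\Big[\Big(1-\frac{s_is_j}{2\ell-1}\Big)\phi_{ij}\Big(v_i+\frac{s_i}N,\,v_j+\frac{s_j}N\Big)\Big].$$
The part without $s_is_j$ vanishes by oddness. The mean of $s_is_j\phi_{ij}$ is $1/(4N^2)$ times the sum of the mixed differences of $\phi_{ij}$ over the $N^2$ cells of $[-1,1]^2$. That sum telescopes to $4\phi_{ij}(1,1)$. Hence
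$$0<\frac\gamma n-\frac S{(2\ell-1)N^2}.$$
This contradicts $S>\gamma>0$ and $(2\ell-1)N^2\le n$. □

**Theorem 5 (polylogarithmic price at depth two).** With $\Gamma$ from (F2), take
$$\theta_0=\frac1{1+\sqrt\Gamma},\qquad m=1+\Big\lceil\frac{\ln d}{2\theta_0}\Big\rceil,\qquad\kappa(a)\propto\Big(\frac{1-\theta_0}{1+\theta_0}\Big)^{|a|}\quad(|a|<m).$$
Then $m=O(\log^{3/2}d)$ and $\theta(a)=\theta_0$ for $a<m-1$. Also $\pi(m-1)\le e^{-2\theta_0(m-1)}\le1/d$, so Lemma 4 applies. Each $G$ in (7) equals $h(\theta_0s)$, where $h(\zeta)=h_0+l^\top\zeta+\zeta^\top A\zeta$ is nonnegative on $[-1,1]^d$ and $A$ is symmetric with zero diagonal.

Consider any $u$ and $X$ with $\begin{pmatrix}1&u^\top\\u&X\end{pmatrix}\succeq0$ and $X_{jj}=1$. Then $u\in[-1,1]^d$, and $X-uu^\top$ is positive semidefinite with diagonal at most $1$. Let $\xi$ attain the minimum in (F2). Then
$$\begin{aligned}h_0+\theta_0l^\top u+\theta_0^2\langle A,X\rangle&=h(\theta_0u)+\theta_0^2\langle A,X-uu^\top\rangle\\&\ge h(\theta_0u)+\theta_0^2\Gamma\,\xi^\top A\xi\\&=\tfrac12h\big(\theta_0(u+\sqrt\Gamma\xi)\big)+\tfrac12h\big(\theta_0(u-\sqrt\Gamma\xi)\big)\ \ge\ 0,\end{aligned}$$
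because both arguments lie in $[-1,1]^d$.

The semidefinite relaxation of $\min_sG(s)$ therefore has nonnegative value. The identity matrix is strictly feasible, so the dual optimum is attained. It writes $G$ on the cube as a sum of squares of affine functions. Multiplying each affine function by $\mathbf 1[s_I=\sigma]$, with $|I|\le2$, gives a function of order three. □

**Corollary 2 (convex training).** The forest (3) is constant on the cells of a known grid. In each feature, at most $2n$ grid intervals meet the $n$ sample balls. Take as unknowns one table of at most $(2n)^k$ values for each set of at most $k$ features. At each sample point, require $yg-1$ to be a sum of nonnegative functions of $2k$ features or, for the second claim, a sum of squares of order three.

Matching coefficients in the signs $s_j$ makes these constraints linear or semidefinite, and of the stated size. The proofs of Theorems 3 and 5 give a feasible point after rescaling. When $d\le2k$, the same forest (3) is robust at radius $\varepsilon$ and the local certificate is exact. Any feasible tables extend to step functions, and hence to a depth-$k$ forest. □
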